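# Learning Replaces Speed: Intercepting a Faster Evader with Rigid Motion Gaussian Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a drone of arbitrarily small top speed $v$ that pursues a rigid target in a bounded arena. The target reacts to the drone through an unknown evasion law, drawn from a Gaussian Process with an $SE(3)$ kernel. We prove that, with probability as close to one as desired, a controller that starts without data intercepts the target in time $O(v^{-1}\log^{13}(1/v))$. Up to the logarithmic factor, this is the time needed to cross the arena. The miss distance is proportional to the pose measurement error. The controller tolerates adversarial disturbances of size polynomial in $v$, and of size $v/\log^7(1/v)$ if the target also reacts to the drone's attitude. Disturbances of size $16v$ can defeat every controller. The key fact is that almost every evasion law is controllable along every straight flight path, so the drone can steer the target through the target's own reaction.**

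## I. Introduction

Visual pursuit asks a camera drone to reach a moving target whose motion is unknown. The Visual Motion Observer [2] does this without a motion model, but leaves a residual error. Omainska et al. [1] reduce that error with a Gaussian Process (GP) on $SE(3)$. In their setting the data are given in advance, the target ignores the drone, and the drone is the faster of the two. They name online learning of evasion as a further use of their model. Since a fast enough drone can also reduce its error by raising its gains, a basic question remains: can learning achieve something that feedback alone cannot, such as catching a faster target that flees?

Differential games give little hope, since a single pursuer cannot force the capture of a faster evader [3]. Guarantees against unknown strategies rest on a speed advantage [3] or on several encircling pursuers [4]. Herding controllers [5], [6] exploit the reaction of the target, but presume that it is a repulsion.

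It has long been known that continuous evasion strategies can be weaker than discontinuous ones [7]. The result closest to ours is due to Bollobás, Leader and Walters [8, Thm. 7]. By Brouwer's theorem, every continuous strategy of an evader in a disc loses against some straight run of the pursuer. They consider equal speeds, but their argument does not need this. It does need exact knowledge of the strategy, and it is open loop. Over a run of duration $1/v$, errors may grow by a factor exponential in $1/v$. We show in Sec. V that feedback cannot repair this in general.

Online learning can bound the number of failures of a controller once a robust controller exists for every candidate model [9]. For a slow pursuer, this existence is the main difficulty. We obtain it from the GP prior.

This letter makes three contributions:

(i) We prove that a GP evasion law is almost surely controllable along all straight drone paths simultaneously (Sec. III).

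(ii) We give a learning controller with which an arbitrarily slow drone robustly intercepts the target in nearly the crossing time (Theorem 1).

(iii) We prove that its time is optimal up to logarithms, as is its disturbance tolerance for targets that react to the full drone pose (Theorem 2).

*Notation:* A pose is $g=(p,R)\in SE(3)$, and $\wedge$ is the usual hat map. The Euclidean norm is $|\cdot|$. We use the left-invariant distance $d(g,g')=(|p-p'|^2+\theta^2)^{1/2}$, where $\theta$ is the rotation angle of $R^\top R'$. A curve with body velocity $V\in\mathbb R^6$ has speed $|V|$ in this distance.

## II. Problem Setting

The target pose $g=(p,R)$ and the drone pose $g_c=(p_c,R_c)$ obey

$$\dot g=g\hat V,\quad V=f(g,g_c)+w,\qquad \dot g_c=g_c\hat V_c,\quad |V_c|\le v. \tag{1}$$

Here $f$ is the unknown evasion law, $w$ is a measurable disturbance, and $V_c$ is the input. We are interested in small $v$, with $f$ fixed.

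The arena is $\mathbb G=\{g:|p|\le r\}$. For a given offset $p_d$, the drone has to reach the vantage point

$$P(g)=p+Rp_d .$$

The choice $p_d=0$ means capture. The map $P$ has Lipschitz constant $L_P=1+|p_d|$ and sends $\mathbb G$ into the closed ball $Q$ of radius $r_1=r+|p_d|$ about the origin. The drone flies in $\mathbb G_c=\{g_c:|p_c|\le r_1+2\}$. We also write $\mathbb G_1=\{g:|p|\le r+1\}$.

**Assumption 1.** The drone knows its own pose. At all times its vision system supplies estimates $\bar g$ and $y$ of the target pose and velocity, and

$$d(\bar g,g)\le\varepsilon,\qquad |y-V|\le\bar w,\qquad |w|\le \bar w,\qquad 0\le\varepsilon\le\bar w .$$

A controller is a deterministic causal rule that turns these measurements into a drone path. The errors and the disturbance are otherwise arbitrary. They may be chosen by an adversary who knows $f$ and the controller.

## III. Evasion Gaussian Process

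### A. Kernel and Sample Paths

We apply the kernel of [1] to both poses. For $z=(g,g_c)$ let

$$\iota(z)=(\rho_1p,\ \rho_2R,\ \rho_3p_c,\ \rho_4R_c)\in\mathbb R^{24},\qquad \mathrm k(z,z')=\sigma_f^2e^{-|\iota(z)-\iota(z')|^2/2},$$

with $\sigma_f,\rho_1,\rho_2,\rho_3>0$ and $\rho_4\ge0$. The target reacts to $m$ drone coordinates, where $m=6$ if $\rho_4>0$ and $m=3$ if $\rho_4=0$.

**Assumption 2.** The six components of $f-f_0$ are independent samples of $\mathcal{GP}(0,\mathrm k)$. The mean $f_0$ is any polynomial in $\iota$, possibly zero.

Thus $f$ may be a carefully designed evasion law with an arbitrarily small random perturbation.

Let $\mathcal H$ consist of the functions on $SE(3)^2$ of the form

$$\sigma_fe^{-|\iota|^2/2}\sum_{\alpha\in\mathbb N_0^{24}}a_\alpha\frac{\iota^\alpha}{\sqrt{\alpha!}},\qquad a_\alpha\in\mathbb R^6, \tag{2}$$

with $\sum_\alpha 2^{-|\alpha|}|a_\alpha|^2<\infty$. The squared norm is the infimum of this sum over all representations. Componentwise, $\mathcal H$ is the reproducing kernel Hilbert space of

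$$\tilde{\mathrm k}(z,z')=\sigma_f^2e^{-(|\iota|^2+|\iota'|^2)/2}\,e^{2\langle\iota,\iota'\rangle}. \tag{3}$$

**Lemma 1.** *Almost surely $f\in\mathcal H$. Elements of $\mathcal H$ are real analytic, and balls of $\mathcal H$ are bounded in every $C^j$ norm on compact sets. On a compact set, $f$ lies with positive probability in any given $C^1$ neighborhood of any smooth function of $\iota$.*

*Proof:* Comparing covariances shows that $f-f_0$ has the law of (2) with independent standard normal $a_\alpha$. Hence $\mathbb E\|f-f_0\|_{\mathcal H}^2\le6\cdot2^{24}$. The coefficients of $e^{|\iota|^2/2}$ in the basis $\iota^\alpha/\sqrt{\alpha!}$ are at most one. Those of $f_0e^{|\iota|^2/2}$ therefore grow at most polynomially, so $f_0\in\mathcal H$.

By Cauchy–Schwarz, (2) converges for complex $\iota$, with locally uniform bounds on each ball of $\mathcal H$. This gives the second claim.

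For the third, finite sums (2) are $C^1$-dense by the Weierstrass theorem. Any finite set of coefficients is close to prescribed values with positive probability. If that set is large enough, the independent tail is $C^1$-small with probability at least $1/2$. ■

Fix a failure probability $\delta\in(0,1)$. Choose $B\ge1$ such that the ball $\mathbb B=\{\mu:\|\mu\|_{\mathcal H}\le B\}$ contains $f$ with probability at least $1-\delta/2$. From now on, constants depend only on $\delta$, $r$, $p_d$ and the prior.

### B. Lipschitz Bounds

Let $\chi(p)$ be a smooth cutoff that equals one for $|p|\le r+3$ and zero for $|p|\ge r+4$. The *model flow* of $\mu\in\mathbb B$ has body velocity $\chi(p)\mu(g,g_c)$, and it exists for all time. Let $L\ge1$ bound the size of $\chi\mu$ and its Lipschitz constant in each argument on $SE(3)\times\mathbb G_c$, for all $\mu\in\mathbb B$. Set

$$\tau=\frac1{64LL_P}.$$

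Two curves with body velocities $V,V'$ satisfy $\frac{\mathrm d}{\mathrm dt}d\le|V-V'|+|V|\,d$. Indeed, their relative angle $\theta$ changes no faster than the difference of the angular velocities, and $R-R'$ has operator norm at most $\theta$.

Suppose that $g$ follows the model flow under a drone path $g_c$. Suppose that $g'$ follows it under a path $g_c'$, up to a velocity error of at most $\eta$. Since $e^{2L\tau}\le2$, Gronwall's inequality gives, for $t\le\tau$,

$$d(g(t),g'(t))\le2\Big[d(g(0),g'(0))+t\eta+Lt\sup_{[0,t]}d(g_c,g_c')\Big]. \tag{4}$$

### C. Controllability through the Reaction

We perturb a straight flight by a small deviation $\xi=(\xi_p,\xi_R)\in\mathbb R^m$:

$$g_c(t)=\big(c+tu+\xi_p(t),\ \exp\hat\xi_R(t)\big),\qquad 0\le t\le\tau. \tag{5}$$

If $m=3$, then $\xi_R$ is absent. Let $\Xi$ be the Hilbert space of $H^2$ functions $\xi$ with $\xi(0)=\xi(\tau)=0$, normed by $\|\xi\|=\|\ddot\xi\|_{L^2}$. Since $\dot\xi$ has mean zero and $\tau\le1$, we have $|\xi|,|\dot\xi|\le\|\xi\|$. The exponential map of $SO(3)$ is 1-Lipschitz, so the speed of (5) is at most $|u|+\|\xi\|$.

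Let $\Phi_\mu(g,c,u;\xi)$ be the pose that the model flow reaches from $g$ at time $\tau$ under (5). We take $\|\xi\|\le1/2$ and

$$(g,c,u)\in\mathbb P:=\mathbb G_1\times\{|c|\le r_1+1\}\times\{|u|\le1\}.$$

On these trajectories the cutoff is inactive and $g_c\in\mathbb G_c$. Let $J:\Xi\to\mathbb R^6$ be the derivative of $\Phi_\mu$ with respect to $\xi$ at $\xi=0$, expressed in the body frame. Define the Gramian $W_\mu(g,c,u)=JJ^*$.

The next proof combines the classical rank test for time-varying linear systems [10], a codimension count in jet space of the kind used in [11], and Bulinskaya's argument for random fields [12].

**Lemma 2.** *Almost surely on the event $f\in\mathbb B$, the Gramian $W_f$ is positive definite at every point of $\mathbb P$ with $u\neq0$. If $m=6$, this also holds for $u=0$.*

*Proof:* Cover $SE(3)$ by countably many charts, and fix one with coordinate $x\in\mathbb R^6$. Let $x_c=(p_c,\xi_R)\in\mathbb R^m$ be the drone coordinates. Then $\dot x=X(x,x_c)=E(x)f$ for a smooth invertible matrix $E$. For $\xi=0$, the pair $(x,x_c)$ moves with velocity $Y=(X,u,0)$. Define

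$$A=\partial_xX,\qquad M_0=\partial_{x_c}X,\qquad M_{k+1}=(Y\cdot\nabla)M_k-AM_k .$$

If $W_f$ is singular, a nonzero solution of the adjoint equation $\dot\lambda=-A^\top\lambda$ satisfies $\int\lambda^\top M_0\xi\,\mathrm dt=0$ for all $\xi\in\Xi$. Hence $\lambda^\top M_0\equiv0$, and differentiation gives $\lambda^\top M_k\equiv0$ for all $k$. At the initial point, the $6\times6m$ matrix

$$M=[M_0\ \cdots\ M_5]$$

then has rank less than six.

The entries of $M$ are polynomials in $u$ and in the *jet* of $X$, by which we mean its derivatives of orders $0,\dots,6$. We bound the codimension of the set of pairs $(u,\text{jet})$ with $\operatorname{rank}M<6$.

*Case $Y\ne0$.* Let $e_i$ be the $i$-th drone coordinate direction. By induction, the $i$-th column of $M_k$ equals

$$D^{k+1}X[Y,\dots,Y,e_i]+\text{terms in $u$ and derivatives of order at most }k .$$

The map $S\mapsto S[Y,\dots,Y,\cdot\,]$ from symmetric $(k+1)$-linear forms to linear forms is onto, as one sees by taking $Y$ as the first basis vector. The derivative of $M$ with respect to $(DX,\dots,D^6X)$ is thus block triangular with surjective diagonal blocks. So $M$ is a submersion. Matrices of size $6\times 6m$ and rank less than six have codimension $6m-5\ge13$, and so does their preimage.

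*Case $Y=0$, needed only for $m=6$.* The equations $u=0$ and $X=0$ impose nine conditions and give $M_k=(-A)^kM_0$. By Cayley–Hamilton, a rank defect yields an $A^\top$-invariant subspace of some dimension $j\ge1$ that annihilates $M_0$. For a fixed subspace, invariance imposes $j(6-j)$ conditions on $A$, and annihilation imposes $6j$ conditions on $M_0$. The subspaces form a family of dimension $j(6-j)$. The total codimension is therefore at least $9+6j\ge15$.

Projecting out $u\in\mathbb R^3$ leaves a semialgebraic set $\mathbb S$ of bad jets, of codimension at least ten. We show that the random jet avoids $\mathbb S$ as $(x,c)$ ranges over its nine-dimensional domain.

At each point the jet is a nondegenerate Gaussian vector. To see this, note that a linear functional of the jet of $f$ with zero variance annihilates every finite sum (2). Since $\iota$ is an immersion in $(x,x_c)$, these sums realize every jet, so the functional is zero. Multiplication by $E$ is an isomorphism on jets. By continuity of the covariance, the density of the jet is bounded locally uniformly in $(x,c)$.

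The set $\mathbb S$ is a countable union of compact pieces of submanifolds of codimension at least ten. Fix one piece, a compact box of parameters $(x,c)$, and an integer $\Lambda$. Cover the box by $O(h^{-9})$ balls of radius $h$. If the jet is $\Lambda$-Lipschitz on the box and meets the piece, then its value at one of the centers is within $\Lambda h$ of the piece. This has probability $O(h^{-9}h^{10})$, which tends to zero with $h$. A countable union completes the proof. ■

To quantify Lemma 2 we use the Łojasiewicz inequality [13, Thm. 6.4]. Let $F_1,F_2$ be real analytic near a compact semianalytic set, and suppose that $F_1=0$ implies $F_2=0$ on that set. Then $|F_1|\ge\kappa|F_2|^n$ there, for some $\kappa>0$ and $n\in\mathbb N$.

**Lemma 3.** *There are constants $\kappa\in(0,1]$, $C_0\ge2$ and $n\in\mathbb N_0$, with $n=0$ if $m=6$, such that*

$$\mathbb F=\{\mu\in\mathbb B:\ W_\mu\succeq\kappa^2|u|^{2n}I\ \text{on }\mathbb P\}$$

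*contains $f$ with probability at least $1-\delta$. Moreover, let $\mu\in\mathbb F$, $(g,c,u)\in\mathbb P$ and $0<s\le\kappa|u|^n$. Every pose at distance $\Delta\le s^2/(2C_0)$ from $\Phi_\mu(g,c,u;0)$ equals $\Phi_\mu(g,c,u;\xi)$ for some $\xi$ with $\|\xi\|\le2\Delta/s$.*

*Proof:* The variational equation gives $J\xi=\int\Psi(t)\xi(t)\,\mathrm dt$, with $\Psi$ analytic in $(t,g,c,u)$. Thus $W_f=\iint\Psi(t)\Gamma(t,t')\Psi(t')^\top\mathrm dt\,\mathrm dt'$, where $\Gamma$ is the continuous reproducing kernel of $\Xi$. So $W_f$ is analytic near $\mathbb P$.

By Lemma 2, the Łojasiewicz inequality applies to $\det W_f$ and $|u|^2$. Since $W_f$ is bounded, almost every $f\in\mathbb B$ satisfies the inequality defining $\mathbb F$ for some $\kappa$ and $n$. If $m=6$, compactness gives it with $n=0$. The sets $\mathbb F$ increase as $\kappa$ decreases and $n$ increases, so a deterministic choice has probability at least $1-\delta$.

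Abbreviate $\Phi(\xi)=\Phi_\mu(g,c,u;\xi)$. Let $F(\xi)\in\mathbb R^6$ consist of the position and the rotation vector of $\Phi(0)^{-1}\Phi(\xi)$. Then $F(0)=0$ and $DF(0)=J$. The second variational equation and Lemma 1 give $\|D^2F\|\le C_0$ for $\|\xi\|\le1/2$, uniformly on $\mathbb B\times\mathbb P$. The right inverse $J^\dagger=J^*W_\mu^{-1}$ has norm at most $1/s$.

Let $e$ be the coordinate vector of the desired pose, so that $|e|=\Delta$. For $|b|\le2\Delta$ we have $\|J^\dagger b\|\le2\Delta/s\le1/2$ and

$$|b-F(J^\dagger b)|\le\tfrac12C_0(2\Delta/s)^2\le\Delta .$$

Hence $b\mapsto e+b-F(J^\dagger b)$ maps this ball into itself and has a fixed point $b$. Take $\xi=J^\dagger b$. ■

### D. Learning Error

The training inputs will depend on $f$ and on the adversary, so we use a deterministic bound on the number of prediction failures. It is an eluder dimension estimate [14], proved with the determinant identity of [15] and the kernel splitting of [16].

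**Lemma 4.** *There is a constant $C_1$ with the following property. Let $0<\eta\le1/2$ and $K=\lceil C_1\log^{13}(1/\eta)\rceil$. There are no points $z_1,\dots,z_K\in\mathbb G_1\times\mathbb G_c$ and functions $h_1,\dots,h_K$ with $\|h_k\|_{\mathcal H}\le2B$ such that*

$$|h_k(z_k)|\ge\frac\eta4\quad\text{for all }k,\qquad |h_k(z_j)|\le\frac{\eta}{8\sqrt K}\quad\text{for all }j<k .$$

*Proof:* Suppose they exist, and put $\lambda=\eta/(16B)$. With $\phi_j=\tilde{\mathrm k}(z_j,\cdot)$, let

$$\sigma_k^2=\Big\langle\phi_k,\Big(I+\lambda^{-2}\sum_{j<k}\phi_j\otimes\phi_j\Big)^{-1}\phi_k\Big\rangle .$$

This is the GP posterior variance at $z_k$ for the kernel (3) and noise variance $\lambda^2$. Cauchy–Schwarz in each component gives

$$\frac{\eta^2}{16}\le|h_k(z_k)|^2\le\sigma_k^2\Big(\|h_k\|_{\mathcal H}^2+\lambda^{-2}\sum_{j<k}|h_k(z_j)|^2\Big)\le8B^2\sigma_k^2 .$$

Thus $\sigma_k^2\ge2\lambda^2$. Taking successive Schur complements, the Gram matrix $\mathbf K$ of the points satisfies

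$$\det(I+\lambda^{-2}\mathbf K)=\prod_{k}(1+\lambda^{-2}\sigma_k^2)\ge3^K .$$

Split the Taylor series of $e^{2\langle\iota,\iota'\rangle}$ in (3) at degree $\ell$. This gives $\mathbf K=\mathbf K_1+\mathbf K_2$ with both terms positive semidefinite. For a suitable $\ell=O(\log(1/\eta))$, the diagonal entries of the tail $\mathbf K_2$ are at most $\lambda^2$.

Polynomials of degree at most $\ell$ on $SO(3)$ are homogeneous polynomials of degree $2\ell$ in a unit quaternion. They span a space of dimension $O(\ell^3)$, as do those on $\mathbb R^3$. Hence $\operatorname{rank}\mathbf K_1=O(\ell^{12})$.

For $S_1,S_2\succeq0$ we have $\det(I+S_1+S_2)\le\det(I+S_1)\det(I+S_2)$. Together with Hadamard's inequality for the tail, this gives

$$3^K\le2^K\big(1+O(K/\eta^2)\big)^{O(\ell^{12})},$$

which is false once $C_1$ is large enough. ■

## IV. Application to Visual Target Interception

### A. Data-driven Interception

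The drone repeats straight runs from a base point $o$ with $|o|=r_1+1$. It aims each run by the fixed point argument of [8], applied to its current model. It then holds the target on the predicted trajectory, which may be unstable, by small deviations from the run. This use of small inputs is in the spirit of chaos control [17]. Data are added by an event trigger, as in [18].

For $v\le1$ define

$$N=\Big\lceil\frac{2(2r_1+1)}{v\tau}\Big\rceil,\qquad T=(N+1)\tau,\qquad s=\kappa(N\tau)^{-n},$$

$$\eta=\min\Big\{\frac{s^2}{20C_0},\ \frac{sv}{40},\ \frac{v\tau}{64L_P}\Big\},\qquad\nu=(2+L)\bar w. \tag{6}$$

Let $P_Q$ be $P$ followed by the nearest point projection onto $Q$. The dataset $\mathcal D$ is initially empty. One *round* consists of the following steps.

1. **Model.** Fly to $(o,I)$ along a shortest path at speed $v$, and reset the clock to zero. Choose any $\mu\in\mathbb F$ with $|\mu(z_j)-y_j|\le\nu$ for all $(z_j,y_j)\in\mathcal D$.

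2. **Aim.** For $q\in Q$ put $u=(q-o)/(N\tau)$. Consider the drone path with position $c(t)=o+\min\{t,N\tau\}u$ and attitude $I$. Let $g_q^*$ be the model trajectory from $\bar g(0)$ under this path. The map $q\mapsto P_Q(g_q^*(T))$ sends $Q$ continuously into itself. Choose a fixed point $q$, which exists by Brouwer's theorem, and write $g^*=g_q^*$.

3. **Steer.** At time $k\tau$, for $k=0,\dots,N-1$, choose $\xi$ with $\|\xi\|\le v/2$ and
$$\Phi_\mu(\bar g(k\tau),c(k\tau),u;\xi)=g^*((k+1)\tau).$$
If there is none, take $\xi=0$. Fly the path (5).

4. **Close in.** Let $\tau_j=2^{-j}\tau$ and $t_j=T-\tau_j$ for $j\ge0$. At time $t_j$, run the model from $\bar g(t_j)$ to time $T$ with the drone held at its current pose. Let $q_j$ be the image of the result under $P_Q$. Until $t_{j+1}$, fly straight towards $q_j$ at speed $v$, stopping on arrival.

5. **Learn.** If $|y-\mu(\bar g,g_c)|>\eta/2$ at some time in $[0,T]$, add one such sample $((\bar g,g_c),y)$ to $\mathcal D$.

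Since $1\le|q-o|\le2r_1+1$, we have $|u|\le v/2$ and $s\le\kappa|u|^n$. The drone respects its speed limit and stays in $\mathbb G_c$. Each round lasts $O(1/v)$.

### B. Interception Guarantee

The next lemma requires the model to be accurate only along the path that actually occurs, and only to a precision polynomial in $v$.

**Lemma 5.** *Let $\varepsilon\le\eta$. Suppose that $g\in\mathbb G$ and $|V-\mu(g,g_c)|\le\eta$ throughout $[0,T]$. Then $|p_c(T)-P(g(T))|\le40L_P\varepsilon$.*

*Proof:* We first show by induction that

$$d(\bar g(k\tau),g^*(k\tau))\le5\eta,\qquad k=0,\dots,N. \tag{7}$$

The distance is zero for $k=0$. Assume (7) for some $k<N$, and note that $\bar g(k\tau)\in\mathbb G_1$. By (4), the model flow from $\bar g(k\tau)$ with $\xi=0$ ends within $10\eta\le s^2/(2C_0)$ of $g^*((k+1)\tau)$. By Lemma 3, Step 3 has a solution with $\|\xi\|\le20\eta/s\le v/2$.

Now compare the true motion with the model flow under the chosen $\xi$. Inequality (4) gives

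$$d\big(g((k+1)\tau),g^*((k+1)\tau)\big)\le2(\varepsilon+\tau\eta)\le4\eta . \tag{8}$$

Adding the measurement error proves (7) for $k+1$. In particular, errors do not accumulate over the $N$ intervals.

Let $q_\infty=P(g(T))=P_Q(g(T))$ and $b_j=|p_c(t_j)-q_\infty|$. At time $t_0=N\tau$ the drone has pose $(q,I)$, and $q=P_Q(g^*(T))$. Afterwards it moves by at most $v\tau$. By (4), (6) and (8),

$$b_0\le2L_P(4\eta+\tau\eta+Lv\tau^2)\le v\tau/4 .$$

In the same way,

$$|q_j-q_\infty|\le2L_P(\varepsilon+\tau_j\eta+Lv\tau_j^2)\le2L_P\varepsilon+v\tau_j/16 .$$

Suppose that $b_j\le v\tau_j/4$ and $v\tau_j\ge32L_P\varepsilon$. Then $|q_j-q_\infty|\le v\tau_j/8$. The drone is therefore within $3v\tau_j/8$ of $q_j$, and reaches it in the available time $\tau_j/2$. Hence $b_{j+1}\le v\tau_j/8=v\tau_{j+1}/4$.

If $\varepsilon=0$, this continues for all $j$, and $p_c(T)=q_\infty$. Otherwise let $j$ be the first index with $v\tau_j<32L_P\varepsilon$. The final distance is at most $b_j+v\tau_j\le\frac54v\tau_j\le40L_P\varepsilon$. ■

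We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are constants $C,v_0>0$ and $\beta\ge1$, with $\beta=1$ if $\rho_4>0$, such that the following holds with probability at least $1-\delta$ over $f$.*

*Let $v\le v_0$ and*

$$\bar w\le \frac{v^\beta}{\log^7(1/v)}. \tag{9}$$

*Consider any initial poses in $\mathbb G\times\mathbb G_c$ and any admissible disturbance and measurement errors. Unless the target leaves $\mathbb G$ first, the controller achieves*

$$|p_c(t)-P(g(t))|\le40L_P\varepsilon\quad\text{at some time}\quad t\le\frac{C\log^{13}(1/v)}{v}. \tag{10}$$

*As long as the target stays in $\mathbb G$, all but at most $C\log^{13}(1/v)$ rounds end within this distance.*

*Proof:* We work on the event $f\in\mathbb F$ of Lemma 3. Put $\beta=\max\{1,2n\}$. By (6), $c_2v^\beta\le\eta\le v$ for a constant $c_2>0$. Hence the number $K$ of Lemma 4 is $O(\log^{13}(1/v))$. For small $v$, condition (9) gives

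$$\nu\le\frac{\eta}{16\sqrt K},$$

and in particular $\varepsilon\le\eta$.

While $g\in\mathbb G$, every measurement satisfies $|y-f(\bar g,g_c)|\le2\bar w+L\varepsilon\le\nu$. Thus $f$ itself is admissible in Step 1, and a model can always be chosen.

Suppose that $K$ rounds add a sample. Let $(z_k,y_k)$ be the $k$-th sample, let $\mu_k$ be the model of that round, and put $h_k=f-\mu_k$. Then $\|h_k\|_{\mathcal H}\le2B$. For $j<k$, both $f(z_j)$ and $\mu_k(z_j)$ are within $\nu$ of $y_j$, so $|h_k(z_j)|\le2\nu\le\eta/(8\sqrt K)$. The trigger in Step 5 gives $|h_k(z_k)|\ge\eta/2-\nu\ge\eta/4$. This contradicts Lemma 4, so fewer than $K$ rounds add a sample.

In every other round,

$$|V-\mu(g,g_c)|\le\bar w+\eta/2+L\varepsilon\le\eta\quad\text{on }[0,T],$$

and Lemma 5 applies. One of the first $K$ rounds is of this kind, and each round lasts $O(1/v)$. ■

**Remark 1.** The alternative of leaving the arena does not make the theorem vacuous. By Lemma 1, laws that point strictly inwards on the boundary of $\mathbb G$ have positive probability. They confine the target under small disturbances. Since $\delta$ is arbitrary, Theorem 1 also holds for the prior conditioned on this event, or on any other event of positive probability.

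## V. Limits of Interception

In this section $p_d=0$, $r=2$, and the drone starts at the origin. The controller may know $f$ and measure without error.

### A. Time and Disturbance Level

The next result shows that the time in (10), and the tolerance (9) for $\rho_4>0$, can be improved by logarithmic factors at most.

**Theorem 2.** *Let the target start at $((1,0,0),I)$. Under Assumption 2, there is a set of laws of positive probability such that, for all small $v$ and every controller:*

*(a) for $w=0$, the target stays in $\mathbb G$ and $|p-p_c|\ge1/4$ until time $1/(2v)$;*

*(b) for some disturbance with $|w|\le16v$, the target stays in $\mathbb G$ and $|p-p_c|\ge1/4$ forever.*

*Proof:* Use coordinates $(\varphi,\zeta)$, with $\zeta\in\mathbb R^5$ and $|\zeta|\le1/2$, given by

$$p=\big((1+\zeta_1)\cos\varphi,\ (1+\zeta_1)\sin\varphi,\ \zeta_2\big),\qquad R=\exp(\zeta_3,\zeta_4,\zeta_5)^\wedge .$$

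Write the horizontal position of the drone as $\varrho(\cos\psi,\sin\psi)$. Consider the smooth law

$$\dot\varphi=\varrho\sin(\varphi-\psi),\qquad\dot\zeta=-\zeta,$$

under which the target flees along the unit circle. Allow a remainder whose size and Lipschitz constant are below $1/200$ for $g_c\in\mathbb G_c$. By Lemma 1, these laws have positive probability.

The disturbance will add $0$ or $\pm31v/2$ to $\dot\varphi$. Then $|\zeta|\le1/200$ for all time, so $g\in\mathbb G$ and $|w|\le16v$. Let $\alpha=\varphi-\psi$, reduced to $[-\pi,\pi]$. The distance $|p-p_c|$ exceeds $1/4$ whenever $\varrho\le1/2$ or $|\alpha|\ge\pi/2$. This proves (a).

For (b), take $w=0$ until $\varrho$ reaches $3/8$, and reset the clock at that moment. During any time $O(\log(1/v))$, both $\varrho$ and $\psi$ change by $o(1)$. We claim that one of the two constant disturbances produces $|\alpha|\ge\pi/3$ within time $10\log(1+1/v)$.

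Suppose not, and compare the two closed-loop runs. Put $D=\varphi^+-\varphi^-$ and $Z=|\zeta^+-\zeta^-|$. The two drone poses differ by at most $2vt$. Between $\varphi^-$ and $\varphi^+$, the slope of $\varrho\sin(\varphi-\psi)$ is at least $3/16-o(1)\ge1/6$. So, while $D\ge0$,

$$\tfrac{\mathrm d}{\mathrm dt}(D-Z)\ge\tfrac16D+Z-\tfrac1{100}(D+Z)+31v-3vt .$$

Hence $S=D-Z-30vt$ satisfies $\dot S\ge S/10+v$ and $S(0)=0$. Since $\dot D(0)>0$ and $D\ge S$, the condition $D\ge0$ persists. Thus $D\ge10v(e^{t/10}-1)$. At $t=10\log(1+1/v)$ this contradicts $D\le2\pi/3+o(1)$, which proves the claim.

Apply the successful sign until $|\alpha|\ge\pi/3$, and then set $w=0$. For $\varrho\ge1/4$ and $\pi/3\le|\alpha|\le\pi/2$ we have

$$\tfrac{\mathrm d}{\mathrm dt}|\alpha|\ge\tfrac{\sqrt3}{8}-\tfrac1{200}-4v\ge\tfrac15 .$$

Therefore $|\alpha|\ge\pi/2$ holds before $\varrho$ can reach $1/2$, and it persists until $\varrho$ falls to $1/4$. If that happens, repeat the construction. Each repetition takes at least $1/(8v)$, so the disturbance is defined for all time. ■

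### B. Role of the Prior

Smoothness and exact knowledge of the law do not suffice for robust interception. Theorem 1 applies to every polynomial mean $f_0$ and every $\sigma_f>0$, but it fails for $\sigma_f=0$.

**Proposition 1.** *Consider the polynomial law*

$$\dot p=(p_1p_3,\ -p_2p_3,\ p_2^2-p_1^2),\qquad\dot R=0,$$

*with $p(0)=(0,0,1)$. For all small $v$ and every controller, a disturbance of size $\bar w=e^{-1/(13v)}$ keeps the target on the unit sphere, with $|p-p_c|\ge1/4$ forever.*

*Proof:* The two poles are equilibria. The half circles $(\pm\sin\theta,0,\cos\theta)$ lead from the north pole to the south pole, and the half circles $(0,\pm\sin\theta,-\cos\theta)$ lead back. On each of them $\dot\theta=\sin\theta$. A tangential disturbance gives $\dot\theta=\sin\theta+\bar w$, so a passage takes at most $\pi\log(1+1/\bar w)\le1/(4v)$.

Let the target wait at a pole until the drone is at distance $1/2$. It then takes the outgoing half circle on the side away from the drone, with ties broken arbitrarily. Every point of that half circle is at distance at least $1/2$ from the drone's position at departure. The drone moves by at most $1/4$ during the passage. On arrival the distance is at least $5/4$, and the target waits again. ■

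This target ignores the drone. An arbitrarily small random reaction, as in Assumption 2, is what makes it catchable.

**Remark 2.** The relative attitude cannot be forced in general. Let $\rho_4>0$, fix $R_0\in SO(3)$, and let $\theta$ and $e$ be the angle and axis of $R_0^\top R_c^\top R$. The smooth angular velocity $-e\sin\theta$ gives $\dot\theta\le-\sin\theta+v+\bar w$. For small $v$ and $\bar w$, the set $\theta\le\pi/2$ is then invariant, also for all nearby laws. This is why Theorem 1 concerns the vantage point.

## VI. Conclusion

A drone does not need to be faster than a confined target whose evasion law is drawn from a rigid motion GP. It can learn the law online, steer the target through its own reaction, and intercept it in nearly the time needed to cross the arena.

The result uses a fully actuated kinematic drone, as in [1], and assumes that the target remains visible. Its constants are not explicit, and we have not shown that the model and the aim point can be computed efficiently. The best disturbance exponent for targets that react only to the drone's position remains open.
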